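# Generalization of Fredholm Kernel Classifiers beyond Their Intrinsic Hypothesis Space

Claude

*Autonomous unpublished manuscript*

A Fredholm kernel classifier is obtained by applying an empirical integral operator, built from $l$ labeled and $u$ unlabeled inputs, to a function in an inner reproducing kernel Hilbert space. Existing theory treats this operator as a noisy copy of its population version, so its bounds can only improve with $u$. In this letter, we ask what is learned when the population operator cannot approximate the target. We prove that the sampling noise supplies the missing functions. Under two spectral conditions, a universal outer kernel and an inner kernel that is merely of infinite rank give Bayes consistency for every distribution with a density, provided $u=O(l^3)$. The exponent 3 cannot be raised, because unlabeled data average the noise away. For Sobolev kernels with outer eigenvalues of order $j^{-a}$, we show that the optimally tuned least square risk on such targets has exact order $((l+u)/l^{2a+1})^{1/(2a+2)}$, which increases with $u$. Once $u$ reaches order $l^{2a+1}$, the classifier is inconsistent for every sequence of regularization parameters.

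## 1 Introduction

Fredholm learning brings unlabeled data into a kernel method through an integral operator (Que & Belkin, 2013; Que, Belkin, & Wang, 2014). A function from an inner reproducing kernel Hilbert space (RKHS) $\mathcal H$ is averaged against an outer kernel over all available inputs, and the result is fitted to the labels. With infinitely many inputs, the average becomes an operator $\mathcal K_{P_X}$. Accordingly, Gong, Xu, and Chen (2017) call $\mathcal K_{P_X}\mathcal H$ the intrinsic hypothesis space.

Their learning rates, like those of Tao, Yuan, and Song (2016) for regression, assume that this space approximates the target. The difference between the two operators is bounded as a hypothesis error that vanishes as $u$ grows. Recent work on other semisupervised kernel methods treats operator estimation in the same way (Kim & Kim, 2026), and the classical consistency theory also rests on the density of a fixed space (Steinwart, 2005). Yet many useful inner kernels are not universal, for example, those that encode a symmetry or an additive structure. Is the algorithm then really confined to its intrinsic hypothesis space?

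To our knowledge, this question has not been studied. We show that the answer depends on the amount of unlabeled data. With few unlabeled inputs, the algorithm learns targets at a positive distance from $\mathcal K_{P_X}\mathcal H$. Each polynomial increase of $u$ beyond $l$ slows it down, and at an explicit threshold it stops learning them.

Unlabeled data are known to harm misspecified generative models (Cozman, Cohen, & Cirelo, 2003) and to cause peaking in linear classifiers (Krijthe & Loog, 2016). Closest in spirit, Laplacian regularization degenerates at low labeling rates (Nadler, Srebro, & Zhou, 2009; Calder, Slepčev, & Thorpe, 2020). The mechanism here is different. The Monte Carlo error acts as a family of random features, in the sense of Rahimi and Recht (2007), whose amplitude decreases with $u$. It enters through the diagonal of a kernel matrix, an effect familiar in high dimensions (El Karoui, 2010).

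Section 2 fixes the setting. Section 3 states and proves the results, and section 4 concludes.

## 2 Preliminaries

**2.1 Classification and Convex Risk.** Let $X$ be a compact metric space with a reference probability measure $\nu$ of full support. Let $\rho$ be a distribution on $X\times\{-1,1\}$ whose marginal $P$ has a density $p$ with respect to $\nu$. Write $f_\rho(x)=\mathbb E[y|x]$ and $f_c=\operatorname{sgn}f_\rho$. The misclassification error $\mathcal R$ satisfies

$$\mathcal R(\operatorname{sgn}g)-\mathcal R(f_c)=\int|f_\rho|\,\mathbf 1\{\operatorname{sgn}g\ne f_c\}\,dP.\tag{2.1}$$

The loss $\phi:\mathbb R\to\mathbb R_+$ is convex, is differentiable at 0 with $\phi'(0)<0$, has smallest zero 1, and grows at most quadratically. The hinge and least square losses are examples. Put

$$\mathcal E(g)=\int\phi(yg(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(g)=\frac1l\sum_{i=1}^l\phi(y_ig(x_i)).$$

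Truncation to $[-1,1]$, denoted by $\pi$, preserves signs and does not increase the loss. For such $\phi$, convergence of $\mathcal E(g)$ to its infimum over measurable functions implies $\mathcal R(\operatorname{sgn}g)\to\mathcal R(f_c)$ (Bartlett, Jordan, & McAuliffe, 2006).

**2.2 The Fredholm Scheme.** We observe $(x_i,y_i)_{i\le l}$ from $\rho$ and $x_{l+1},\dots,x_n$ from $P$, all independent, where $n=l+u$. Let $\hat P$ be the empirical measure of all $n$ inputs, and write $P(q)=\int q\,dP$. The outer kernel $K$ and the inner kernel $K_{\mathcal H}$ are Mercer kernels. We assume that $K$ is universal, that is, its RKHS is dense in $C(X)$. We abbreviate $\mathcal K_{P_X}$ and its empirical version to

$$Af=\int K(\cdot,t)f(t)\,dP(t),\qquad \hat Af=\frac1n\sum_{j=1}^nK(\cdot,x_j)f(x_j),$$

and put $\Delta=\hat A-A$. The classifier is $\operatorname{sgn}g_{\mathbf z}$, where

$$g_{\mathbf z}=\hat Af_{\mathbf z},\qquad f_{\mathbf z}=\arg\min_{f\in\mathcal H}\big\{\mathcal E_{\mathbf z}(\hat Af)+\lambda\|f\|_{\mathcal H}^2\big\}.\tag{2.2}$$

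Norms $\|\cdot\|_q$ are taken in $L^q(P)$. Constants hidden by $\lesssim$ and $\asymp$ do not depend on $l,u,\lambda$. In an inequality stated for all functions, the factors $O_P(\cdot)$ and $o_P(\cdot)$ depend only on the inputs. We repeatedly use the following fact about singular values and the Hilbert–Schmidt norm:

$$\text{removing the $k$ leading singular directions of $R$ leaves squared norm at most }\frac{\|R\|_{\rm HS}^2}{k+1}.\tag{2.3}$$

## 3 Upper and Lower Bounds of Generalization Error

Let $\Sigma$ be the operator on $\mathcal H$ with $\langle f,\Sigma f\rangle=\int f^2d\nu$, and let $\mu_1\ge\mu_2\ge\cdots$ be its eigenvalues. For $0<\theta\le1$, define

$$\Phi(x)=(\Sigma+\theta)^{-1/2}K_{\mathcal H}(\cdot,x),\qquad N(\theta)=\int\|\Phi\|^2d\nu=\sum_i\frac{\mu_i}{\mu_i+\theta}.$$

The quantity $\|\Phi(x)\|^2$ is the ridge leverage of $x$ (see Bach, 2017). It equals the supremum of $f(x)^2/(\int f^2d\nu+\theta\|f\|_{\mathcal H}^2)$ over $f\neq0$.

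**Assumption 1 (homogeneity condition).** The space $\mathcal H$ is infinite dimensional, and $\|\Phi(x)\|^2\asymp N(\theta)$ uniformly in $x$ and $\theta$.

The leverage is constant whenever a transitive group preserves $\nu$ and $K_{\mathcal H}$. Thus every translation-invariant kernel of infinite rank on a torus qualifies, as does every rotation-invariant one on a sphere.

Let $K_k$ consist of the first $k$ terms of the Mercer expansion of $K$ with respect to $\nu$. Put $\omega_k=\|K-K_k\|_\infty$, which decreases to 0, and $\tau_k=\sum_{i>k}\mu_i$.

**Assumption 2 (relative smoothness condition).** $\omega_k^2=o(\tau_k)$.

**Theorem 1.** *Let assumptions 1 and 2 hold, and let $u=u(l)\ge0$. Suppose that*

$$n\,(\omega_m/m)^2=o(l)\quad\text{for some positive integers }m=o(l).\tag{3.1}$$

*This is always the case when $u=O(l^3)$. Then there is a sequence $\lambda=\lambda(l)$, independent of $\rho$, such that*

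$$\mathbb E\,\mathcal R(\operatorname{sgn}g_{\mathbf z})\to\mathcal R(f_c)$$

*for every $\rho$ whose marginal has a density.*

**Remark 1.** On a torus, take a periodized gaussian outer kernel and, as inner kernel, a periodized Laplace kernel of the first coordinate alone. For the uniform marginal, every function in $A\mathcal H$ depends only on that coordinate. Nevertheless, every decision rule is learned, for any polynomially growing $u$.

**Remark 2.** Assumption 2 serves only to control the reuse of the labeled inputs in $\hat A$. If $\hat A$ is built from the unlabeled inputs alone and $n=u\to\infty$, the same proof works without it.

To show that an upper bound on $u$ is necessary, we turn to Sobolev kernels.

**Assumption 3 (Sobolev condition).** Here $X=\mathbb R^d/\mathbb Z^d$, $\nu$ is Lebesgue measure, and $\phi(t)=(1-t)^2$. With $e_k(x)=e^{2\pi ik\cdot x}$ and $\langle k\rangle=(1+|k|)^d$,

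$$K(x,t)=\sum_{k\in\mathbb Z^d}\sigma_ke_k(x-t),\qquad K_{\mathcal H}(x,t)=\sum_{k\in\Lambda}\mu_ke_k(x-t).$$

The coefficients are even in $k$, with $\sigma_k\asymp\langle k\rangle^{-a}$, $\mu_k\asymp\langle k\rangle^{-b}$, and $a,b>1$. The set $\Lambda=-\Lambda$ contains 0, is not all of $\mathbb Z^d$, and satisfies $\#\{k\in\Lambda:\langle k\rangle\le j\}\gtrsim j$ for $j\ge1$.

**Theorem 2.** *Let assumption 3 hold, and fix $k_0\notin\Lambda$ and $c>0$. There are $\gamma,c',l_0>0$ such that, for the uniform marginal and $f_\rho(x)=\gamma(1+2\cos2\pi k_0\cdot x)$,*

$$\inf_{\lambda>0}\ \mathbb E\,\mathcal R(\operatorname{sgn}g_{\mathbf z})-\mathcal R(f_c)\ge c'\qquad\text{whenever }l\ge l_0\text{ and }u\ge c\,l^{2a+1}.$$

Under assumption 3, we have $\omega_k\asymp k^{1-a}$ and $\tau_k\asymp k^{1-b}$. So assumption 2 says that $b<2a-1$, and condition 3.1 says that $u=o(l^{2a+1})$. The two theorems therefore match.

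**Corollary 1.** *Let assumption 3 hold with $b<2a-1$. Some sequence $\lambda(l)$ makes the classifier Bayes consistent for all distributions with a density if and only if $u=o(l^{2a+1})$.*

Taking $a=b$ close to 1 shows that the exponent 3 in theorem 1 cannot be increased. The next theorem shows that the damage begins long before the threshold. Let $\mathbb E_y$ denote expectation over the labels given the inputs.

**Theorem 3.** *Let assumption 3 hold, and let the marginal be uniform. Let $f_\rho$ be a trigonometric polynomial with $\|f_\rho\|_\infty<1$ and a nonzero Fourier coefficient outside $\Lambda$. Put*

$$r=\Big(\frac{l+u}{l^{2a+1}}\Big)^{\frac1{2a+2}},$$

*and suppose that $r\log l\to0$. For each $\delta\in(0,1)$, there are $c,C>0$ such that for large $l$, with confidence $1-\delta$ over the inputs,*

$$c\,r\le\inf_{\lambda>0}\ \mathbb E_y\,\mathcal E(g_{\mathbf z})-\mathcal E(f_\rho)\le C\,r.$$

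**Remark 3.** On the circle, let $K$ be the periodized Laplace kernel and $K_{\mathcal H}(x,t)=K(x,t)+K(x+\frac12,t)$, so that $a=b=2$. The best rate is $l^{-2/3}$ without unlabeled data. It is $l^{-1/2}$ for $u=l^2$, the size used by Gong et al. (2017), and $l^{-1/6}$ for $u=l^4$. Consistency is lost at $u\asymp l^5$. The earlier bounds do not apply to these targets, since their approximation error does not tend to zero. The loss is caused by the algorithm: a minimax risk, as studied by Göpfert et al. (2019), cannot increase with $u$.

Sections 3.1 and 3.2 prove theorem 1. Sections 3.3 and 3.4 prove theorems 2 and 3.

**3.1 Approximation by the Hypothesis Error.** Given a function $\psi$, we construct $f\in\mathcal H$ with $Af\approx0$ and $\Delta f\approx A\psi$. It consists of one oscillating bump of height $\psi(x_j)$ at each input $x_j$. The measure $P$ hardly detects these bumps, whereas $\hat P$ samples each of them at its center.

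Let $N=N(\theta)$, let $Q$ be an orthogonal projection in $\mathcal H$, and fix $c_0\ge1$. Let $|\psi|\le c_0$, with $\psi=0$ outside

$$\{t:\ p(t)\le c_0,\ \|Q\Phi(t)\|^2\ge N/c_0\}.\tag{3.2}$$

Define

$$\xi=\frac{\psi\,Q\Phi}{\|Q\Phi\|^2},\qquad\bar\xi=\xi-P(\xi),\qquad\zeta_j=(\Sigma+\theta)^{-1/2}\bar\xi(x_j),\qquad f_\psi=\sum_{j=1}^n\zeta_j,$$

where $\xi=0$ wherever $\psi=0$. Note that $\zeta_j(x)=\langle\Phi(x),\bar\xi(x_j)\rangle$.

**Proposition 1.** *Under assumption 1, with constants depending on $c_0$,*

$$\mathbb E\|f_\psi\|_{\mathcal H}^2\lesssim\frac n{\theta N},\qquad\mathbb E\|Af_\psi\|_2^2\lesssim\frac n{N^2}\|A(\Sigma+\theta)^{-1/2}Q\|_{\rm HS}^2,\tag{3.3}$$

$$\mathbb E|Af_\psi(x_1)|^2\le\mathbb E\|Af_\psi\|_2^2+\mathbb E|A\zeta_1(x_1)|^2,\qquad\mathbb E|A\zeta_1(x_1)|^2\lesssim\frac1N.\tag{3.4}$$

*For every bounded function $q$, which may depend on $x_1$,*

$$\mathbb E\Big[\big|(\hat P-P)(qf_\psi)-P(q\psi)\big|^2\,\Big|\,x_1\Big]\lesssim\|q\|_\infty^2\Big(\frac1N+\frac1n\Big).\tag{3.5}$$

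**Proof.** We have $\|\xi\|^2\lesssim1/N$. Since $\int\Phi\otimes\Phi\,d\nu=\Sigma(\Sigma+\theta)^{-1}\preceq I$, we also have

$$P(\langle\xi,v\rangle^2)\le c_0^5N^{-2}\|Qv\|^2\quad\text{for all }v\in\mathcal H.\tag{3.6}$$

In particular, $\|P(\xi)\|\lesssim1/N$.

The $\zeta_j$ are independent and centered, which gives equation 3.3. Conditioning on $x_1$ gives the first part of equation 3.4. The second part follows from $|A\zeta_1(x_1)|^2\lesssim\|\zeta_1\|_2^2$, equation 3.6, and $\|\Phi\|^2\lesssim N$.

For equation 3.5, condition on $x_1$ and normalize $\|q\|_\infty=1$. Then

$$(\hat P-P)(qf_\psi)=\frac1n\sum_{i,j}h(x_i,x_j),\qquad h(x,t)=\langle q(x)\Phi(x)-P(q\Phi),\bar\xi(t)\rangle.$$

The function $h$ is bounded by a constant and is centered in each variable. By equation 3.6, $\mathbb Eh(x_2,x_3)^2\lesssim1/N$. There are three kinds of terms.

- The terms with $i\ne j$ and $i,j\ge2$ are uncorrelated unless they have the same pair of indices. They contribute $O(1/N)$ in mean square.
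- The terms with an index equal to 1 form one bounded term and a sum of $n-1$ independent, centered, bounded variables. They contribute $O(1/n)$.
- The remaining diagonal terms are independent and bounded. Since $\langle\Phi,\xi\rangle=\psi$, their mean is $P(q\psi)-\langle P(q\Phi),P(\xi)\rangle=P(q\psi)+O(N^{-1/2})$.

Adding the three contributions proves the claim. □

**3.2 Estimation of Sample Error.** We now choose $\lambda$. Take $m$ from condition 3.1, and put $s_m=\omega_m/m$. The kernel $K-K_m$ is positive semidefinite, and its operator on $L^2(P)$ has trace at most $\omega_m$. Hence, for every $P$, all eigenvalues of $A$ after the first $2m$ are at most $s_m$.

The function $N(\theta)$ is continuous and tends to infinity as $\theta\to0$. We may therefore choose $\theta$ so that

$$m+ns_m^2=o(N),\qquad N=o(l).$$

Put $k=\lfloor2N\rfloor$. Choose $\alpha\to\infty$ so slowly that $\alpha(1+ns_m^2)=o(N)$ and $\alpha\omega_k^2/\tau_k\to0$, and set

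$$\lambda=\frac{\theta N}{\alpha n}.\tag{3.7}$$

**Proposition 2.** *Let $\mathcal B=\{f:\lambda\|f\|_{\mathcal H}^2\le\phi(0)\}$. Under the conditions of theorem 1,*

$$\mathbb E\sup_{f\in\mathcal B}\big|\mathcal E(\pi(\hat Af))-\mathcal E_{\mathbf z}(\pi(\hat Af))\big|\to0.$$

**Proof.** At most $k$ eigenvalues of $\Sigma$ exceed $\theta$, so $\theta N\ge\tau_k/2$. Let $Q'$ project onto the remaining eigenvectors. Then

$$\|Q'K_{\mathcal H}(\cdot,x)\|^2\le2\theta\|\Phi(x)\|^2\lesssim\theta N.$$

Let $A^\circ$ be the conditional expectation of $\hat A$ given the unlabeled inputs. Write

$$A^\circ=A^\circ(I-Q')+AQ'+(A^\circ-A)Q'.$$

Set aside the first term and the component of the second along the $2m$ leading eigenfunctions of $A$. The remainder $R_1:\mathcal H\to L^2(P)$ satisfies

$$\lambda^{-1}\mathbb E\|R_1\|_{\rm HS}^2\lesssim\lambda^{-1}\theta N(s_m^2+1/n)=\alpha(1+ns_m^2)=o(N).$$

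Remove the $k$ leading singular directions of $R_1$ to obtain $R_2$. By equation 2.3, $\mathbb E\sup_{\mathcal B}\|R_2f\|_2\to0$. The operator $R_2$ is independent of the labeled sample, so symmetrization and contraction give

$$\mathbb E\sup_{\mathcal B}\frac1l\sum_{i\le l}|R_2f(x_i)|\lesssim\lambda^{-1/2}\,\mathbb E\big(\|R_2\|+l^{-1/2}\|R_2\|_{\rm HS}\big)\to0.$$

Next,

$$(\hat A-A^\circ)f=\frac1n\sum_{i\le l}\big(K(\cdot,x_i)f(x_i)-Af\big).$$

Split $K$ into $K_k$ and $K-K_k$. The first part takes values in a fixed space of dimension $k$. Call the second part $R_3$. Its value $R_3f(x)$ is the inner product of $f$ with a sum of $l$ independent centered vectors of norm $O(\omega_k/n)$. Thus

$$\mathbb E\sup_{\mathcal B}|R_3f(x)|^2\lesssim\frac{l\,\omega_k^2}{\lambda n^2}\lesssim\frac{\alpha\omega_k^2}{\tau_k}\to0.$$

The same bound holds at $x=x_i$, after separating the $i$th summand.

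We have shown that $\hat Af-R_2f-R_3f$ lies in a linear space $\mathcal V$ of dimension at most $3k+2m=o(l)$ that is independent of the labeled sample. The class $\pi(\mathcal V)$ is uniformly bounded, with VC-subgraph dimension $O(\dim\mathcal V)$, and $\phi$ is Lipschitz on $[-1,1]$. The expected supremum of $|\mathcal E-\mathcal E_{\mathbf z}|$ over $\pi(\mathcal V)$ is therefore $O(\sqrt{\dim\mathcal V/l})$ (van der Vaart & Wellner, 1996, sections 2.6 and 2.14). Since $\phi\circ\pi$ is Lipschitz, $R_2$ and $R_3$ add only $o(1)$. □

**Proof of Theorem 1.** If $u=O(l^3)$, condition 3.1 follows from $l\omega_m/m\to0$. Because $\omega_m\to0$, this holds when $m/l\to0$ slowly enough.

Fix a bounded function $\psi_0$ that vanishes outside a set on which $p$ is bounded. Choose $c_0$ larger than both bounds and so large that $\|\Phi\|^2\ge2N/c_0$. Let $Q$ project onto the vectors $v$ for which $(\Sigma+\theta)^{-1/2}v$ is orthogonal in $L^2(P)$ to the $2m$ leading eigenfunctions of $A$. Then

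$$\|A(\Sigma+\theta)^{-1/2}Q\|_{\rm HS}^2\le s_m^2P(\|\Phi\|^2)\lesssim s_m^2N,\qquad\int\|(I-Q)\Phi\|^2d\nu\le2m.$$

Let $\psi$ equal $\psi_0$ on the set 3.2 and 0 elsewhere. By Markov's inequality, $\psi\ne\psi_0$ on a set of $\nu$-measure $O(m/N)$. Hence $\|A\psi-A\psi_0\|_\infty\to0$.

Apply proposition 1 with $q=K(x_1,\cdot)$. It gives

$$\mathbb E|\hat Af_\psi(x_1)-A\psi(x_1)|^2\lesssim\frac{ns_m^2+1}N+\frac1n\to0,\qquad\lambda\,\mathbb E\|f_\psi\|_{\mathcal H}^2\lesssim\frac1\alpha\to0.$$

Convexity and quadratic growth imply $|\phi(s)-\phi(t)|\lesssim(1+|s|+|t|)|s-t|$. By exchangeability, $\mathbb E\,\mathcal E_{\mathbf z}(\hat Af_\psi)\to\mathcal E(A\psi_0)$. Since $f_{\mathbf z}\in\mathcal B$, proposition 2 and the minimality of $f_{\mathbf z}$ yield

$$\limsup\mathbb E\,\mathcal E(\pi(g_{\mathbf z}))\le\limsup\mathbb E\big[\mathcal E_{\mathbf z}(\hat Af_\psi)+\lambda\|f_\psi\|_{\mathcal H}^2\big]=\mathcal E(A\psi_0).$$

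Universality of $K$ makes the self-adjoint operator $A$ injective on $L^2(P)$. So the functions $A\psi_0$ are dense in $L^2(P)$, and the right side can be brought arbitrarily close to $\inf\mathcal E$. The comparison result in section 2.1 completes the proof. □

**3.3 Estimation of Variance.** From now on, assumption 3 holds and $P$ is uniform. Give $\mathbb R^l$ the inner product $l^{-1}\sum_iv_iw_i$. Put $Sg=(g(x_i))_{i\le l}$ and $B=S\hat A:\mathcal H\to\mathbb R^l$. For a data vector $y$, the solution of equation 2.2 is

$$f_y=(B^*B+\lambda)^{-1}B^*y,\qquad Ly:=\hat Af_y=\sum_iy_iL_i.$$

For a function $F$, write $f_F=f_{SF}$ and $M_F=LSF$. Define $V(x)=\sum_iL_i(x)^2$, so that

$$\int_EV\,d\nu=l^{-1}\|\mathbf 1_EL\|_{\rm HS}^2.\tag{3.8}$$

The singular value decomposition of $B$ shows that $V(x)$ and $\|f_F\|_{\mathcal H}$ are nonincreasing in $\lambda$.

Let $\Pi_j$ be the Fourier projection onto $\{\langle k\rangle\le j\}$, whose rank is of order $j$. Put

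$$\Pi_j^\perp=I-\Pi_j,\qquad\Delta_j=\Pi_j^\perp\Delta,\qquad\lambda_j=j^{-2a-b},\qquad s=d(2a+b)/2.$$

The Sobolev norm satisfies $\|Af\|_{H^s}\lesssim\|f\|_{\mathcal H}$.

**Lemma 1.** *Give a fixed subspace of $\mathcal H$ a Hilbert norm with $\|f\|_\infty\le D\|f\|_\bullet$. With respect to this norm, for $1\le j\le n$,*

$$\mathbb E\big(\|\Delta\|_{\rm HS}^2+\|S\Delta\|_{\rm HS}^2\big)\lesssim\frac{D^2}n,\qquad\mathbb E\big(\|\Delta_j\|_{\rm HS}^2+\|S\Delta_j\|_{\rm HS}^2\big)\lesssim\frac{D^2j^{1-2a}}n.$$

**Proof.** Let $G=\sum_{\langle k\rangle>j}\sigma_ke_k$. The functional $f\mapsto\Delta_jf(x)=(\hat P-P)(G(x-\cdot)f)$ is an average of independent centered functionals. Its mean square norm is at most $D^2\|G\|_2^2/n$. At $x=x_i$, the $i$th summand adds $O(D^2\|G\|_\infty^2/n^2)$. Now use $\|G\|_2^2\lesssim j^{1-2a}$ and $\|G\|_\infty\lesssim j^{1-a}$. The proof for $\Delta$ is the same. □

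**Lemma 2.** *Simultaneously for all $g\in H^s$, with probability tending to 1,*

$$\|g\|_{4/3}\le O_P(1)\big(\|Sg\|+l^{-s/d}\|g\|_{H^s}\big),\qquad\|g\|_2\lesssim\|Sg\|+\Big(\frac{\log l}l\Big)^{s/d}\|g\|_{H^s}.$$

These are sampling inequalities of the type in Narcowich, Ward, and Wendland (2005). The idea of removing the logarithm by passing to a weaker norm is due to Krieg and Sonnleitner (2024). A proof is given in the appendix.

The next proposition rules out small values of $\lambda$. It is related to the inconsistency of interpolation with a fixed Sobolev kernel (Rakhlin & Zhai, 2019; Haas, Holzmüller, von Luxburg, & Steinwart, 2023). Here the kernel is random, and classification requires a lower bound on a set of fixed measure.

**Proposition 3.** *For each $\delta\in(0,1)$, there are $c_*,\eta>0$ with the following property. If $j\le l$, and $j$ and $n/j^2$ are large enough, then with confidence $1-\delta$,*

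$$\nu\{x:V(x)\ge c_*j/l\}\ge\eta\qquad\text{for all }\lambda\le\lambda_j.$$

**Proof.** By monotonicity, take $\lambda=\lambda_j$. We use Markov's inequality finitely many times, so constants may depend on $\delta$.

*Step 1: $B$ has many large singular values.* Let $W=\Pi_j\mathcal H$, which has dimension of order $j$ and is mapped onto itself by $A$. Let $\Gamma$ be the operator $S^*S$ on $(W,\|\cdot\|_2)$. Then

$$\operatorname{tr}\Gamma=\dim W,\qquad\mathbb E\operatorname{tr}\Gamma^2\le\dim W+(\dim W)^2/l\lesssim j.$$

By the Cauchy–Schwarz inequality, at least $cj$ eigenvalues of $\Gamma$ are at least $1/4$. So $\|SAf\|\ge\frac12\|Af\|_2$ on a subspace of $W$ of dimension at least $cj$.

For a small constant $\epsilon$, the condition $\Pi_{\epsilon j}\Delta f=0$ removes at most half of these dimensions. Under this condition, $Bf=SAf+S\Delta_{\epsilon j}f$. Apply lemma 1 on $W$ with $\|f\|_\bullet=\|Af\|_2$ and $D^2\lesssim j^{2a+1}$. It bounds the norm of $S\Delta_{\epsilon j}$ by $O(j/\sqrt n)$. Therefore

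$$\|Bf\|\ge\tfrac14\|Af\|_2\gtrsim\sqrt\lambda\,\|f\|_{\mathcal H}$$

on a subspace of dimension of order $j$.

By the minimax principle, the leading left singular vectors of $B$ span a space $U$ of dimension $w\asymp j$ on which

$$\|SLy\|\gtrsim\|y\|,\qquad\sqrt\lambda\,\|f_y\|_{\mathcal H}\le\|y\|.\tag{3.9}$$

*Step 2: passage from the sample to $X$.* Fix a large constant $T$, and let $E$ be any set with $\nu(E)\le\eta$. Write $g=Ly$ for $y\in U$. We impose four groups of linear conditions on $y$, each containing at most $w/8$ conditions. The constants below do not depend on $T$ or $E$.

1. Require $\Pi_{\epsilon'j}f_y=0$, with $\epsilon'$ a small constant. On the range of $\Pi_{\epsilon'j}^\perp$, we have $\|f\|_\infty^2\lesssim j^{1-b}\|f\|_{\mathcal H}^2$. By lemma 1, the operators $\Pi_{Tj}^\perp\hat A$ and $S\Pi_{Tj}^\perp\hat A$, restricted to that range, have squared Hilbert–Schmidt norms
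$$\lesssim(Tj)^{1-2a-b}+\lambda j^2/n\lesssim T^{-2}j\lambda.$$
2. By equations 2.3 and 3.9, we can then arrange that $\|\Pi_{Tj}^\perp g\|_2+\|S\Pi_{Tj}^\perp g\|\lesssim T^{-1}\|y\|$.
3. Since $\|S\Pi_{Tj}\|_{\rm HS}^2\lesssim Tj$ on $L^2$, we can arrange that $\|S\Pi_{Tj}g\|\lesssim\sqrt T\,\|\Pi_{Tj}g\|_2$.
4. Since $\|\mathbf 1_E\Pi_{Tj}\|_{\rm HS}^2\lesssim\eta Tj$, we can arrange that $\|\mathbf 1_E\Pi_{Tj}g\|_2\lesssim\sqrt{\eta T}\,\|\Pi_{Tj}g\|_2$.

For large $T$, equation 3.9 and items 2 and 3 give $\|\Pi_{Tj}g\|_2\gtrsim T^{-1/2}\|y\|$. Fix $T$ so that this lower bound is at least four times the upper bound in item 2. Then fix $\eta$ so that the factor in item 4 is at most $1/2$.

It follows that $\|\mathbf 1_{E^c}Ly\|_2\ge c\|y\|$ on a space of dimension at least $w/2$. By equation 3.8, $\int_{E^c}V\,d\nu\ge2c_*j/l$ for some $c_*>0$. This inequality fails for $E=\{V\ge c_*j/l\}$, so that set has measure greater than $\eta$. □

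**3.4 Estimation of Bias.** Above the threshold, a value of $\lambda$ that keeps the variance small also suppresses the useful noise.

**Proposition 4.** *Let $F(x)=1+2\cos2\pi k_0\cdot x$ with $k_0\notin\Lambda$. If $l\to\infty$, $n\gtrsim l^{2a+1}$, and $\lambda/\lambda_l\to\infty$, then $\nu\{M_F\le0\}\to0$ in probability.*

**Proof.** Regard $A$ as an operator from $\mathcal H$ to $L^2$. The population solution $f_0=(A^*A+\lambda)^{-1}A^*F$ is constant, and

$$Af_0=\chi:=\frac{\sigma_0^2\mu_0}{\sigma_0^2\mu_0+\lambda}.$$

Put $h=F-\chi$, so that $\lambda f_0=A^*h$. For $f=f_F-f_0$, the normal equations give

$$\|Bf\|^2+\lambda\|f\|_{\mathcal H}^2=\big[\langle SAf,Sh\rangle-P(hAf)\big]+\langle S\Delta f,Sh\rangle-\langle Bf,S\Delta f_0\rangle.\tag{3.10}$$

By lemma 1, $\|\Delta f_0\|_2+\|S\Delta f_0\|=O_P(\chi/\sqrt n)$. Passing to subsequences, we treat $\lambda\le1$ and $\lambda>1$ separately.

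Suppose $\lambda\le1$, and write $\lambda=\lambda_j$ with $1\le j=o(l)$. Put $\|v\|_*=\|Av\|_{4/3}+\sqrt\lambda\|v\|_{\mathcal H}$. We claim that for all $v\in\mathcal H$,

$$\begin{aligned}\|\Delta v\|_2+\|S\Delta v\|&\le O_P\big(\sqrt{j^{2a+1}/n}\big)\|v\|_*,\\ |\langle SAv,Sh\rangle-P(hAv)|&\le O_P\big(\sqrt{j/l}\big)\|v\|_*.\end{aligned}\tag{3.11}$$

For the first bound, the part $\Pi_j^\perp v$ is covered by lemma 1, because $\|\Pi_j^\perp v\|_\infty^2\lesssim j^{2a+1}\lambda\|v\|_{\mathcal H}^2$. The other part is a convolution, $\Pi_jv=D_j*Av$, where

$$D_j=\sum_{\langle k\rangle\le j}\sigma_k^{-1}e_k,\qquad\|D_j\|_2^2\lesssim j^{2a+1},\qquad\|D_j\|_\infty^2\lesssim j\|D_j\|_2^2.$$

Hence

$$|\Delta\Pi_jv(x)|\le\|Z_x\|_4\|Av\|_{4/3},\qquad Z_x(t)=(\hat P-P)\big(K(x,\cdot)D_j(\cdot-t)\big).$$

The fourth moment of this average satisfies

$$\mathbb EZ_x(t)^4\lesssim\frac{\|D_j\|_2^4}{n^2}+\frac{\|D_j\|_4^4}{n^3}\lesssim\Big(\frac{j^{2a+1}}n\Big)^2.$$

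At $x=x_i$, the $i$th summand is $O(\|D_j\|_\infty/n)$ and does not change the bound. This proves the first inequality.

The second follows in the same way from the $l$ labeled inputs. Here $D_j$ is replaced by the Dirichlet kernel $\sum_{\langle k\rangle\le j}e_k$, and the high frequencies satisfy $\|\Pi_j^\perp Av\|_\infty^2\lesssim j\lambda\|v\|_{\mathcal H}^2$.

Both factors in equation 3.11 are $o_P(1)$. Apply lemma 2 to $Af$, substitute $SAf=Bf-S\Delta f$, and absorb the last term. This gives

$$\|f\|_*\le O_P(1)\big(\|Bf\|+\sqrt\lambda\|f\|_{\mathcal H}\big).$$

Equation 3.10 now implies $\|f\|_*=o_P(1)$. Since $M_F-\chi=Af+\Delta f+\Delta f_0$ and $\chi\asymp1$, we obtain $\|M_F-\chi\|_{4/3}=o_P(\chi)$.

Suppose instead that $\lambda>1$. Equation 3.11 for $j=1$ bounds the right side of equation 3.10 by $O_P(l^{-1/2})\|f\|_{\mathcal H}$. So $\|f\|_{\mathcal H}=o_P(1/\lambda)$, while $\chi\asymp1/\lambda$. Again $\|M_F-\chi\|_{4/3}=o_P(\chi)$. Markov's inequality completes the proof. □

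Below the threshold, the relevant frequency scale is $J=(nl)^{1/(2a+2)}$. Since $n\ge l$ and $a>1$,

$$r=\frac Jl=\frac n{J^{2a+1}}\ge J^{-a},\qquad J^2=o(n).\tag{3.12}$$

**Proposition 5.** *For every real trigonometric polynomial $F$,*

$$\inf_{f\in\mathcal H}\big\{\|\hat Af-F\|_2^2+\|S(\hat Af-F)\|^2+\lambda_J\|f\|_{\mathcal H}^2\big\}=O_P(r).$$

**Proof.** Use proposition 1 with $\theta=J^{-b}$ and $Q=\Pi_J^\perp$. Then $N\asymp J$. The function $\|Q\Phi\|^2$ is constant and, by the counting condition on $\Lambda$, is also of order $J$. So the set 3.2 is all of $X$ for a suitable $c_0$.

Let $m=\epsilon\sqrt J$, and let $(\psi_i)$ be the real trigonometric orthonormal basis of the range of $\Pi_m$. Define the seminorm

$$[f]^2=\|Af\|_2^2+\|SAf\|^2+\|\Delta_mf\|_2^2+\|S\Delta_mf\|^2+\lambda_J\|f\|_{\mathcal H}^2.$$

We claim that $\mathbb E[f_{\psi_i}]^2\lesssim r$ uniformly in $i$, with a constant depending on $\epsilon$.

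- The first and last terms are $O(n/J^{2a+1})$ by equation 3.3.
- For the second, use equation 3.4 and $\|A\zeta_1\|_\infty\lesssim J^{1/2-a}\|\zeta_1\|_2\lesssim J^{-a}$. This bound holds because $\Pi_J\zeta_1=0$ and $\|\zeta_1\|_2\le\|\bar\xi(x_1)\|$.
- For the other two, use equation 3.5 with $q=\Pi_m^\perp K(x,\cdot)$. Here $P(q\psi_i)=0$, so the bound is $O(m^{2-2a}/J)=O(J^{-a})$.

By equation 3.12, all these bounds are $O(r)$.

Let $G_{ik}=(\hat P-P)(\psi_if_{\psi_k})$. By equation 3.5, each entry of $G-I$ has mean square $O(1/J)$. Thus $\|G-I\|\le1/2$ except with probability $O(\epsilon^2)$.

Let $\beta^0$ be the coefficient vector of the fixed trigonometric polynomial $A^{-1}F$. On the event just described, put $\beta=G^{-1}\beta^0$ and $f^*=\sum_k\beta_kf_{\psi_k}$. Then $\Pi_m\Delta f^*=F$, so

$$\hat Af^*-F=Af^*+\Delta_mf^*.$$

Moreover, $|\beta-\beta^0|\le2|(G-I)\beta^0|=O_P(\sqrt{m/J})$. Therefore

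$$[f^*]\le\sum_k|\beta_k^0|\,[f_{\psi_k}]+|\beta-\beta^0|\Big(\sum_k[f_{\psi_k}]^2\Big)^{1/2}=O_P(\sqrt r).$$

Since $\epsilon$ is arbitrary, the proposition follows. □

**Proof of Theorem 2.** Write $F=1+2e$ with $e(x)=\cos2\pi k_0\cdot x$, and let $\gamma\le1/6$. Given the inputs,

$$g_{\mathbf z}(x)=\gamma M_F(x)+Z,\qquad Z=\sum_iL_i(x)(y_i-f_\rho(x_i)).$$

The variable $Z$ is centered, with $\mathbb E_yZ^2\ge\frac34V(x)$ and $\mathbb E_yZ^4\lesssim V(x)^2$. Hölder's inequality gives $\mathbb E_yZ_+=\mathbb E_yZ_-\gtrsim\sqrt{V(x)}$. By the Paley–Zygmund inequality, there is an absolute constant $c_1>0$ such that, for either sign,

$$\operatorname{Prob}_y\big\{\pm Z\ge c_1\sqrt{V(x)}\big\}\ge c_1.\tag{3.13}$$

*Large $\lambda$.* There is $\epsilon\in(0,1)$ such that $\mathbb E\,\nu\{M_F\le0\}\le1/10$ for all large $l$, all $u\ge cl^{2a+1}$, and all $\lambda\ge\lambda_{\epsilon l}$. Otherwise a sequence of counterexamples with $\epsilon\to0$ would contradict proposition 4. This $\epsilon$ does not depend on $\gamma$.

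The set $\{F\le-1/2\}$ has measure greater than $1/5$. At any of its points with $M_F>0$, the classifier is wrong with conditional probability at least $c_1$. By equation 2.1, the expected excess error is at least $\gamma c_1/20$.

*Small $\lambda$.* Let $\lambda\le\lambda_{\epsilon l}$. Translating $x$ and all inputs together leaves the weights $L_i(x)$ unchanged, so their joint law does not depend on $x$. Proposition 3 with $j=\epsilon l$ and $\delta=1/2$ therefore gives

$$\operatorname{Prob}\{V(x)\ge c_*\epsilon\}\ge\eta/2\quad\text{for every }x.$$

Let $f_1=1/\sigma_0\in\mathcal H$, so that $S1=Bf_1-S\Delta f_1$. The function $LBf_1$ is the image under $\hat A$ of a vector of norm at most $\|f_1\|_{\mathcal H}$, and so is bounded by a constant. By the Cauchy–Schwarz inequality and lemma 1,

$$|M_1(x)|\le C+\sqrt{lV(x)}\,\|S\Delta f_1\|,\qquad\mathbb E\,l\|S\Delta f_1\|^2\lesssim1.$$

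Hence, for some $C_1$ independent of $\gamma$, the event

$$\Omega_x=\big\{V(x)>0,\ M_1(x)\le C_1\sqrt{V(x)}\big\}$$

has probability at least $\eta/4$.

The remaining part $M_e$ is handled by symmetry. Choose $t$ with $k_0\cdot t=1/2$. Translation by $t$ preserves the weights and reverses the sign of $e$, so

$$\operatorname{Prob}\{\Omega_x,\ M_e(x)\le0\}+\operatorname{Prob}\{\Omega_{x+t},\ M_e(x+t)\le0\}\ge\eta/4.$$

Fix $\gamma<\min\{1/6,c_1/C_1\}$. On $\Omega_x\cap\{M_e(x)\le0\}$, equation 3.13 gives $g_{\mathbf z}(x)<0$ with conditional probability at least $c_1$. The set $\{|e|\le1/4\}$ has positive measure and is invariant under translation by $t$, and $f_\rho\ge\gamma/2$ on it. Integrating over this set in equation 2.1 completes the proof. □

**Proof of Theorem 3.** Write $F=f_\rho$. The conditional excess risk lies between

$$\|M_F-F\|_2^2+(1-\|F\|_\infty^2)\int V\,d\nu\qquad\text{and}\qquad\|M_F-F\|_2^2+\int V\,d\nu.$$

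For $j\asymp J$, put $\|f\|_{(j)}^2=\|f\|_2^2+j^{-b}\|f\|_{\mathcal H}^2$. Then $\|f\|_\infty^2\lesssim j\|f\|_{(j)}^2$. With respect to this norm, each functional $f\mapsto(\hat P-P)(\bar e_kf)$ has mean square norm $O(j/n)$. The operator

$$A^{-1}\Pi_j\hat Af-\Pi_jf=\sum_{\langle k\rangle\le j}e_k\,(\hat P-P)(\bar e_kf)$$

therefore has norm $O_P(j/\sqrt n)=o_P(1)$. Also $\|\Pi_j^\perp f\|_2\lesssim j^{-b/2}\|f\|_{\mathcal H}$. So, with probability tending to 1,

$$\|f\|_{(j)}\lesssim\|A^{-1}\Pi_j\hat Af\|_2+j^{-b/2}\|f\|_{\mathcal H}\quad\text{for all }f\in\mathcal H.\tag{3.14}$$

*Upper bound.* Take $\lambda=\lambda_J$, and abbreviate $\Theta(f)=\|\hat Af\|_2+\sqrt\lambda\|f\|_{\mathcal H}$. Equation 3.14 gives $\|f\|_{(J)}\lesssim J^a\Theta(f)$. By lemma 1,

$$\|\Delta_Jf\|_2+\|S\Delta_Jf\|\le O_P(J/\sqrt n)\,\Theta(f).$$

The function $g=\hat Af-\Delta_Jf=\Pi_J\hat Af+\Pi_J^\perp Af$ satisfies $\sqrt\lambda\|g\|_{H^s}\lesssim\Theta(f)$. Since $r\log l\to0$, we have $(\log l/l)^{s/d}=o(\sqrt\lambda)$. Apply the second inequality of lemma 2 to $g$ and absorb the small terms. With probability tending to 1,

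$$\|\hat Af\|_2^2\lesssim\|Bf\|^2+\lambda\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H.\tag{3.15}$$

Let $f^*$ attain the infimum in proposition 5. The minimality of $f_F$ gives

$$\|Bf_F-SF\|^2+\lambda_J\|f_F\|_{\mathcal H}^2=O_P(r).\tag{3.16}$$

Applying equation 3.15 to $f_F-f^*$ yields $\|M_F-F\|_2^2=O_P(r)$.

Equations 3.8 and 3.15 also give

$$\int V\,d\nu\lesssim l^{-1}\operatorname{tr}\big(BB^*(BB^*+\lambda)^{-1}\big).$$

The operator $B$ differs from $S(A+\Delta_J)\Pi_J^\perp$ by an operator of rank $O(J)$. By lemma 1, $\|S(A+\Delta_J)\Pi_J^\perp\|_{\rm HS}^2=O_P(J\lambda)$. The trace is therefore $O_P(J)$, and $\int V\,d\nu=O_P(r)$.

*Lower bound.* For all $\lambda\le\lambda_J$, proposition 3 gives $\int V\,d\nu\gtrsim J/l=r$.

For all $\lambda\ge\lambda_J$, monotonicity and equation 3.16 give $\|f_F\|_{\mathcal H}^2\le O_P(nJ^{b-1})$. Choose $k_0\notin\Lambda$ with Fourier coefficient $F_{k_0}\ne0$. The corresponding coefficient of $M_F$ is $\sigma_{k_0}(\hat P-P)(\bar e_{k_0}f_F)$, because $P(\bar e_{k_0}f_F)=0$.

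Put $\varepsilon=\|M_F-F\|_2$, and use equation 3.14 with $j=TJ$ for a constant $T\ge1$. With any prescribed confidence, and simultaneously for all $\lambda\ge\lambda_J$,

$$\begin{aligned}|F_{k_0}|&\le\varepsilon+C\sqrt{j/n}\,\big(1+j^a\varepsilon+j^{-b/2}\|f_F\|_{\mathcal H}\big)\\&\le C'T^{a+1/2}r^{-1/2}\varepsilon+C'T^{(1-b)/2}+o(1).\end{aligned}$$

Here $C'$ does not depend on $T$. Since $b>1$, a large fixed $T$ makes the middle term smaller than $|F_{k_0}|/2$. Hence $\varepsilon^2\gtrsim r$. □

## 4 Conclusion

The intrinsic hypothesis space does not determine what a Fredholm kernel classifier can learn. The sampling error of the integral operator makes up for a nonuniversal inner kernel as long as there are not too many unlabeled inputs. For Sobolev kernels, we have found the exact rate at which this ability decays and the exact threshold at which it is lost. Our lower bounds concern the least square loss. They allow $\lambda$ to depend on the distribution but not on the observed labels. Extending them to the hinge loss and to label-dependent tuning remains open.

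## Appendix: Proof of Lemma 2

Let $|g|_{H^s}$ denote the Sobolev seminorm, understood in the Slobodeckij sense when $s$ is not an integer. Since $s>d/2$, the Sobolev embedding on the unit cube bounds a Hölder norm of $g$ by $C(\|g\|_\infty+|g|_{H^s})$. Divide the cube into a fixed, sufficiently large number of congruent cells, and choose any point $t_i$ in each cell. Absorbing the oscillation over a cell gives

$$\|g\|_\infty\lesssim\max_i|g(t_i)|+|g|_{H^s}.$$

Call a dyadic cube $I$ of volume $w$ good if each of its cells contains at least half the expected number of labeled inputs. By the Chernoff bound, $I$ fails to be good with probability $O(e^{-clw})$. In each cell of a good cube, choose the labeled input at which $|g|$ is smallest. Rescaling the last inequality gives

$$\int_Ig^2\lesssim\frac1l\sum_{i\le l:\,x_i\in I}g(x_i)^2+w^{2s/d}|g|_{H^s(I)}^2.$$

Let $G_w$ be the union of the good cubes of volume $w$. Summing over them,

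$$\|g\|_{L^2(G_w)}\lesssim\|Sg\|+w^{s/d}\|g\|_{H^s}.$$

If $w$ is a sufficiently large multiple of $\log l/l$, all cubes are good with probability tending to 1. This proves the second inequality.

For the first, take dyadic volumes $w_i=2^{id}w_0$ from $w_0\asymp1/l$ up to 1. The cube of volume 1 is good with probability tending to 1. On this event, the sets $G_{w_i}\setminus G_{w_{i-1}}$ cover $X$, where $G_{w_{-1}}=\emptyset$. Hölder's inequality gives

$$\|g\|_{4/3}\lesssim\Big(\sum_i2^{is}\,\nu(X\setminus G_{w_{i-1}})^{1/4}\Big)\big(\|Sg\|+l^{-s/d}\|g\|_{H^s}\big).$$

The first factor has expectation $O\big(\sum_i2^{is}e^{-c2^{id}}\big)=O(1)$. □

## References

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.*, *18*(21), 1–38.

Bartlett, P., Jordan, M., & McAuliffe, J. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, *101*, 138–156.

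Calder, J., Slepčev, D., & Thorpe, M. (2020). *Rates of convergence for Laplacian semi-supervised learning with low labeling rates*. arXiv:2006.02765.

Cozman, F., Cohen, I., & Cirelo, M. (2003). Semi-supervised learning of mixture models. In *Proceedings of the 20th International Conference on Machine Learning*.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.*, *38*, 1–50.

Gong, T., Xu, Z., & Chen, H. (2017). Generalization analysis of Fredholm kernel regularized classifiers. *Neural Comput.*, *29*, 1879–1901.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., & Urner, R. (2019). *When can unlabeled data improve the learning rate?* arXiv:1905.11866.

Haas, M., Holzmüller, D., von Luxburg, U., & Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. In *Advances in neural information processing systems*, *36*.

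Kim, K., & Kim, J. (2026). *Semi-supervised learning with noisy proxy covariates: Generalization bounds and distribution regression*. arXiv:2606.00512.

Krieg, D., & Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA J. Numer. Anal.*, *44*, 1346–1371.

Krijthe, J., & Loog, M. (2016). *The peaking phenomenon in semi-supervised learning*. arXiv:1610.05160.

Nadler, B., Srebro, N., & Zhou, X. (2009). Statistical analysis of semi-supervised learning: The limit of infinite unlabelled data. In *Advances in neural information processing systems*, *22*.

Narcowich, F., Ward, J., & Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.*, *74*, 743–763.

Que, Q., & Belkin, M. (2013). Inverse density as an inverse problem: The Fredholm equation approach. In *Advances in neural information processing systems*, *26*.

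Que, Q., Belkin, M., & Wang, Y. (2014). Learning with Fredholm kernels. In *Advances in neural information processing systems*, *27*.

Rahimi, A., & Recht, B. (2007). Random features for large-scale kernel machines. In *Advances in neural information processing systems*, *20*.

Rakhlin, A., & Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proceedings of the 32nd Conference on Learning Theory*.

Steinwart, I. (2005). Consistency of support vector machines and other regularized kernel classifiers. *IEEE Trans. Inf. Theory*, *51*, 128–142.

Tao, Y., Yuan, P., & Song, B. (2016). *Error analysis of regularized least-square regression with Fredholm kernel*. arXiv:1611.06670.

van der Vaart, A., & Wellner, J. (1996). *Weak convergence and empirical processes*. New York: Springer.
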